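\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LSE}{\mathrm{LSE}}
\newcommand{\conv}{\operatorname{conv}}

\title{The Sharp Width Law for the Hamilton--Jacobi Theory\\ of Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-sum-exp layer of width $N$ and temperature $\eps$ encodes a solution of a Hamilton--Jacobi equation with viscosity $\eps$. Mi\~noza, Legara and Monterola showed that such layers approximate the solution with any Lipschitz datum at rate $O(N^{-1/d})$, uniformly in $\eps$. This paper determines the least width $N^*$ that guarantees a prescribed accuracy. An explicit formula gives $(N^*)^{1/d}$ up to absolute constants, for every dimension, viscosity, accuracy, time, radius and Lipschitz constant. The optimal rate uniform in $\eps$ is $N^{-2/d}$, without a logarithm or an additive viscosity term. In fixed dimension, convergence becomes exponential in $\eps N^{2/d}$ at width $\eps^{-d/2}$ and changes form again at width $\eps^{-d}$. The upper bound is a pruning theorem for arbitrary layers, and it extends to softmax attention. The worst-case distance from a layer to the inviscid solution is also determined: it is of order $N^{-2/d}+\eps\log(1/\eps)$ for $d\ge2$, with sharp constant $(d-1)/4$ in the second term, and of order $N^{-2}+\eps$ for $d=1$. Finally, down to exponentially small errors, one set of neurons of optimal order serves for a whole interval of times.
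\end{abstract}

% ============================================================
\section{Introduction}

\begin{center}
\textit{How many neurons does a Hamilton--Jacobi solution need?}
\end{center}

For any weights $W_j\in\R^d$ and biases $b_j\in\R$, the predictor
\begin{equation}\label{eq:layer}
 u_{W,b}(x)=\frac{|x|^2}{4t}-\LSE_\eps(Wx+b),\qquad
 \LSE_\eps(Wx+b)=\eps\log\sum_{j=1}^N e^{(W_j\cdot x+b_j)/\eps},
\end{equation}
is the value at time $t$ of an exact solution of
\begin{equation}\label{eq:hj}
 \partial_tu+|\nabla u|^2=\eps\Delta u .
\end{equation}
The identity goes back to Darbon, Langlois and Meng \cite{DLM}. Mi\~noza, Legara and Monterola \cite[Theorem~7.1]{MLM} place it in a commutative diagram whose other corners are the max-plus layer, the viscous solution $u_\eps$ with a Lipschitz datum, and the inviscid solution $u_0$. Their diagram closes because neurons on a grid approximate $u_\eps$ to within $O(N^{-1/d})$, with a constant independent of $\eps$.

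Faster rates are known at the two ends of the viscosity scale. At $\eps=0$, approximation by tangent planes gives $N^{-2/d}$ \cite{Dudley,BI,GMQ}. Smoothing the maximum then costs up to $\eps\log N$, so this bound does not tend to zero at fixed $\eps$. At fixed $\eps$, moment matching for Gaussian mixtures converges very quickly \cite{SG,MWY}. But it controls the density $e^{-u_\eps/\eps}$ additively or on average, and that density may vary by a factor $e^{\Theta(1/\eps)}$ over the domain. The results below give the optimal width over the entire range.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item The least width for a prescribed uniform accuracy is determined up to a factor $C^d$, with $C$ absolute (Theorem~\ref{thm:width}). In particular, the rate $N^{-1/d}$ of \cite{MLM} improves to $N^{-2/d}$ at every viscosity, under the same hypothesis (Corollary~\ref{cor:rate}).
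\item This width is attained by selecting and reweighting neurons of a given layer of finite or infinite width (Theorem~\ref{thm:compress}). The construction also prunes attention heads (Corollary~\ref{cor:attn}).
\item The optimal joint rate of convergence to $u_0$ is found, together with the leading constant of its viscosity term for $d\ge2$ (Theorem~\ref{thm:tropical}).
\item A single atomic initial datum approximates $u_\eps$ on a space--time cylinder, with the order of width needed for one time slice (Theorem~\ref{thm:time}).
\end{enumerate}
Appendix~\ref{app:related} discusses earlier work and the origin of the techniques.

\paragraph{Notation.}
$B_r$ is the closed Euclidean ball of radius $r$ about $0$ in $\R^d$, $|S|$ is the volume of $S$, and $\omega_d=|B_1|$. The polar of $S$ is $S^\circ=\{q:q\cdot h\le1\text{ for all }h\in S\}$. The positive constants $c,C$ may change from line to line. They are absolute unless a dependence is stated.

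% ============================================================
\section{Background}\label{sec:background}

\paragraph{Hopf--Cole Solutions and Layers.}
Let $G_t(x)=(4\pi\eps t)^{-d/2}e^{-|x|^2/(4\eps t)}$. A positive measure $\mu$ with finite heat flow generates the solution
\[
 U[\mu](x,t)=-\eps\log\int G_t(x-y)\,\mu(dy)
\]
of \eqref{eq:hj}. For $\mu=\sum_{j\le N}m_j\delta_{y_j}$, expanding the square gives $U[\mu](\cdot,t)=u_{W,b}$ with
\begin{equation}\label{eq:dictionary}
 W_j=y_j/(2t),\qquad b_j=\eps\log\bigl(m_jG_t(y_j)\bigr).
\end{equation}
For an $L$-Lipschitz datum $g:\R^d\to\R$, the viscous and inviscid solutions are
\[
 u_\eps(x,t)=U[e^{-g/\eps}dy](x,t)=-\eps\log\mathbb E\,e^{-g(x+\sqrt{2\eps t}\,\xi)/\eps},
 \qquad u_0(x,t)=\inf_y\Bigl\{g(y)+\frac{|x-y|^2}{4t}\Bigr\},
\]
where $\xi$ is a standard Gaussian vector. Both are $L$-Lipschitz in $x$.

\paragraph{Positive Quadrature.}
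Richter's theorem \cite{Richter}, \cite[Theorem~1.24]{Schmudgen} states the following. Given a positive measure $\nu$ on a measurable space and $n$ real $\nu$-integrable functions, some positive combination of at most $n$ point masses gives each of these functions the same integral as $\nu$.

\paragraph{Volume Inequalities.}
Every convex body $S\subset\R^d$ satisfies $|S-S|\le4^d|S|$ (Rogers--Shephard \cite{RS}). Every convex body $M=-M$ satisfies $|M|\,|M^\circ|\ge c^d\omega_d^2$ (Bourgain--Milman \cite{BM}).

% ============================================================
\section{From Wide Layers to Narrow Layers}

Let $\beta>0$ be a slope bound and $\gamma>0$ an accuracy, both in units of the temperature. Put $\Lambda=\log(1/\gamma)$, which may be negative, and define
\begin{equation}\label{eq:Phi}
 \Phi_d(\beta,\gamma)=
 \begin{cases}
 \sqrt{\dfrac{\beta}{\gamma+d}}, & \Lambda\le d,\\[10pt]
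 \dfrac{\sqrt{\beta\Lambda}}{d}, & d<\Lambda\le\beta,\\[10pt]
 \dfrac{\Lambda}{d\log(e\Lambda/\beta)}, & \Lambda>\max(d,\beta).
 \end{cases}
\end{equation}

\begin{theorem}[Compression of a layer]\label{thm:compress}
Let $\nu$ be a positive measure on a measurable space $\Omega$, and let $p:\Omega\to\R^d$ be measurable. Suppose that $F(x)=\log\int e^{p\cdot x}\,d\nu$ is finite on $\R^d$ and that
\begin{equation}\label{eq:slope}
 |\nabla F(x)|\le\beta\max(1,|x|)\qquad(x\in\R^d).
\end{equation}
For every $\gamma>0$ there is a positive combination $\tilde\nu$ of at most $\bigl(C(1+\Phi_d(\beta,\gamma))\bigr)^d$ point masses on $\Omega$ such that
\[
 \sup_{x\in B_1}\Bigl|\log\int e^{p\cdot x}\,d\tilde\nu-F(x)\Bigr|\le\gamma .
\]
In addition, $\tilde\nu$ can be required to reproduce the integral of any one $\nu$-integrable function.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:proofs}. $\square$

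\medskip
No regularity of $\nu$ is assumed, and its weights may differ by arbitrary factors. The proof covers the \emph{input} ball by symmetric convex regions on which $F$ is nearly affine. It then imposes a few linear conditions on $\tilde\nu$ for each region. The regions may be very elongated, but each accounts for a definite volume in the space of positions and slopes, and this bounds their number.

% ============================================================
\section{Hamilton--Jacobi Solutions as Networks of Minimal Width}

Fix $L\ge0$ and $t,r>0$, and set
\[
 A=Lr+\frac{r^2}{2t}.
\]
Let $N^*(\delta,\eps)$ be the least $N$ with the following property: for every $L$-Lipschitz $g$, some layer \eqref{eq:layer} of width at most $N$ satisfies $\sup_{B_r}|u_{W,b}-u_\eps(\cdot,t)|\le\delta$.

\begin{theorem}[Width law]\label{thm:width}
There are absolute constants $c,C>0$ such that, for all $d\ge1$, $L\ge0$ and $t,r,\eps,\delta>0$,
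\[
 c\,\bigl(1+\Phi_d(A/\eps,\delta/\eps)\bigr)\;\le\;N^*(\delta,\eps)^{1/d}\;\le\;C\,\bigl(1+\Phi_d(A/\eps,\delta/\eps)\bigr).
\]
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:proofs}. $\square$

\medskip
Write $E(N,\eps)=\sup_g\inf_{W,b}\sup_{B_r}|u_{W,b}-u_\eps(\cdot,t)|$, with $g$ ranging over $L$-Lipschitz data and $(W,b)$ over layers of width at most $N$.

\begin{corollary}[Optimal rate uniform in the viscosity]\label{cor:rate}
For all $d,N\ge1$ and $\eps>0$, one has $E(N,\eps)\le CAN^{-2/d}$. Conversely, $E(N,\eps)\ge cAN^{-2/d}$ whenever $d\eps\le cAN^{-2/d}$.
\end{corollary}

\noindent\textit{Proof.} See Appendix~\ref{app:proofs}. $\square$

\paragraph{Three Regimes of Width.}
For fixed $d$ and $A$ and for $\eps,\delta\le1$, Theorem~\ref{thm:width} reads
\[
 N^*(\delta,\eps)\asymp
 \begin{cases}
 \delta^{-d/2}, & \delta\ge\eps/e,\\[2pt]
 (\Lambda/\eps)^{d/2}, & 1\le\Lambda\le1/\eps,\\[2pt]
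 \bigl(\Lambda/\log(e\eps\Lambda)\bigr)^{d}, & \Lambda\ge1/\eps,
 \end{cases}
 \qquad \Lambda=\log\frac\eps\delta .
\]
Up to width of order $\eps^{-d/2}$, the viscous problem is as hard as the tropical one. Beyond it the error is $\eps\exp(-\Theta(\eps N^{2/d}))$. Beyond width of order $\eps^{-d}$ it is $\eps\exp(-\Theta(N^{1/d}\log(e\eps N^{1/d})))$. For example, accuracy $\delta=\eps$ requires $\Theta(\eps^{-d/2})$ neurons, the square root of the number supplied by the grid estimate.

\begin{remark}[The weights must depend on the datum]
For max-plus layers with $W$ fixed in advance, the order $N^{-1/d}$ cannot be improved when $L>0$. By volume, some $w\in B_{L/2}$ is at distance at least $\frac L4N^{-1/d}$ from every $W_j$. For $g(y)=L|y-2tw|$, the function $|x|^2/(4t)-u_0(x,t)$ is affine with slope $w$ on $B_{r_1}$, where $r_1=\min(r,tL)$. The neuron $j$ active at the origin then forces an error of at least $\frac12r_1|W_j-w|$.
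\end{remark}

% ============================================================
\section{The Tropical Limit}

The distance from $u_\eps$ to $u_0$ is $O(\eps\log(1/\eps))$, and this order is sharp \cite{CD}. A layer need not approach $u_0$ by way of $u_\eps$, since its parameters can compensate for the viscosity. The next result measures how much compensation is possible. Define $E_0(N,\eps)$ in the same way as $E(N,\eps)$, with $u_0$ as the target and with the layer still at temperature $\eps$.

\begin{theorem}[Optimal joint limit]\label{thm:tropical}
Fix $d\ge1$ and $L,t,r>0$. For all $N\ge1$ and $0<\eps\le\eps_0$,
\[
 E_0(N,\eps)\asymp N^{-2/d}+\eps+(d-1)\,\eps\log\frac1\eps .
\]
Moreover,
\[
 \frac{d-1}{4}\,\eps\Bigl(\log\frac1\eps-\log\log\frac1\eps\Bigr)-C\eps
 \;\le\;E_0(N,\eps)\;\le\;
 \frac{d-1}{4}\,\eps\log\frac1\eps+C\eps+CN^{-2/d}.
\]
Here $\eps_0$ and all constants depend only on $d,L,t,r$.
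\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:proofs}. $\square$

\medskip
Thus the logarithm can be removed in one dimension and in no other. The obstruction is a cone. Following its rays takes about $\eps^{-(d-1)/2}$ neurons, and all of them are active at its apex.

% ============================================================
\section{The Commutative Diagram}

Theorem~\ref{thm:width} makes the quadrature claim~(iii) of \cite[Theorem~7.1]{MLM} sharp, and Theorem~\ref{thm:tropical} gives the optimal rate for the joint limit in claim~(v). Claim~(ii) interprets depth as time. In \cite[Appendix~E]{MLM} the solution is resampled at each layer, and reaching a fixed time in $\mathcal D$ layers gives the error bound $O(\mathcal D^2N^{-1/d})$. Resampling can be avoided altogether.

\begin{theorem}[One set of neurons for all times]\label{thm:time}
Fix $d,L,r$ and $0<t_0<T$. Let $g$ be $L$-Lipschitz, let $0<\eps\le1$, and let $\eps e^{-1/\eps}\le\delta\le1$. There is a positive measure $\mu_N$ with
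\[
 N\le C\Bigl(\frac1\eps\log\Bigl(1+\frac\eps\delta\Bigr)\Bigr)^{d/2}\le C\delta^{-d/2}
\]
atoms such that $|U[\mu_N]-u_\eps|\le\delta$ on $B_r\times[t_0,T]$. The constant depends only on $d,L,r,t_0,T$.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:proofs}. $\square$

\medskip
By Theorem~\ref{thm:width}, the first bound on $N$ has the optimal order even for the single time $t_0$. At any increasing sequence of times in $[t_0,T]$, formula \eqref{eq:dictionary} turns $\mu_N$ into a sequence of layers of width $N$. The semigroup of \eqref{eq:hj} maps each of their predictors exactly to the next. Every one has error at most $\delta$, however many there are.

% ============================================================
\section{Consequences of the Width Law}

\paragraph{Pruning a Trained Layer.}
Consider a layer of any width with $|W_j|\le M$ for all $j$. Apply Theorem~\ref{thm:compress} to its set of neurons, with masses $e^{b_j/\eps}$ and slopes $p_j=rW_j/\eps$. It follows that all but $\bigl(C(1+\Phi_d(Mr/\eps,\delta/\eps))\bigr)^d$ neurons can be deleted, and the remaining biases reset, while changing the output on $B_r$ by at most $\delta$. The surviving weight vectors are unchanged.

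\paragraph{Transformer Attention.}

\begin{corollary}[Pruning an attention head]\label{cor:attn}
Let $k_1,\dots,k_n\in B_\beta\subset\R^d$ be keys, let $v_1,\dots,v_n\in\R^{d_v}$ be values of norm at most $1$, and let $0<\gamma<1$. There are weights $a_i\ge0$, at most $(d_v+1)\bigl(C(1+\Phi_d(\beta,\gamma))\bigr)^d$ of them nonzero, such that
\[
 \sup_{|q|\le1}\left|\frac{\sum_ia_ie^{q\cdot k_i}v_i}{\sum_ia_ie^{q\cdot k_i}}-\frac{\sum_ie^{q\cdot k_i}v_i}{\sum_ie^{q\cdot k_i}}\right|\le\gamma .
\]
\end{corollary}

\noindent\textit{Proof.} See Appendix~\ref{app:proofs}. $\square$

\medskip
For fixed $d$ and $e^{-\beta}\le\gamma\le1/e$, the number of retained keys is $O\bigl(d_v(\beta\log(1/\gamma))^{d/2}\bigr)$.

% ============================================================
\section{Conclusion}

Up to a factor $C^d$, the number of neurons needed to represent a viscous Hamilton--Jacobi solution depends only on $d$, $A/\eps$ and $\delta/\eps$, through \eqref{eq:Phi}. Above the viscous scale it follows the law of polytope approximation, and below that scale it follows the law of moment matching. One construction attains both and loses no logarithm at the transition.

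\appendix

% ============================================================
\section{Related Work}\label{app:related}

\paragraph{Tropical and log-sum-exp approximation.}
The exponent $2/d$ at $\eps=0$ is classical \cite{Dudley,BI}. Gaubert, McEneaney and Qu \cite{GMQ} show that it limits max-plus methods for Hamilton--Jacobi equations. Universality of log-sum-exp layers as the temperature tends to zero is proved in \cite{CGP}, and smoothed minima for semiconcave functions are studied in \cite{KV}. In those works the smoothing is a source of error that is sent to zero. In Theorem~\ref{thm:width} the temperature is prescribed, and the error may be far smaller than it.

\paragraph{Finite Gaussian mixtures.}
The closest sharp result is that of Ma, Wu and Yang \cite{MWY}. It concerns one-dimensional mixtures and $f$-divergences, with accuracy polynomially small in the size of the support. The last two lines of \eqref{eq:Phi} have the form of their law when $d=1$. Their converse compares a low-rank matrix with the least eigenvalue of a trigonometric moment matrix. Lemma~\ref{lem:rank} adapts this idea to a matrix of values of a Laplace transform. Multivariate moment matching with additive error appears in \cite{SG}. The present setting requires uniform \emph{relative} error, and the moments matched here are those of exponential tilts of the whole measure.

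\paragraph{Macbeath regions.}
Lemma~\ref{lem:cover} is a version for functions of the economical covering of a convex body \cite{ELR,BL}. The expansion property of the regions comes from \cite{ELR}. Counting them by polarity and the Mahler volume is an idea of Arya, da Fonseca and Mount \cite{AFM}. The shear used in the count is Minty's \cite{Minty}.

\paragraph{Log-convex weights.}
The absence of a logarithm for $d=1$ in Theorem~\ref{thm:tropical} parallels the approximation of log-convex weights by power series with positive coefficients \cite{CK,AD}. The one-dimensional case of Lemma~\ref{lem:tangent} is a variant of the tangent constructions used there. The case $d\ge2$ uses the outer parallel body, as in \cite{Dudley,BI}.

\paragraph{Attention coresets.}
Cohen \cite{Cohen}, improving work of Liberty, Andoni and Kleiner, constructs unweighted attention coresets. Their size bounds contain a factor $e^\beta/\gamma$, also in fixed dimension. Corollary~\ref{cor:attn} is polynomial in $\beta$ and $\log(1/\gamma)$, but it uses weights and is exponential in $d$, so neither result contains the other. Fast evaluation of attention at any temperature in fixed dimension is treated in \cite{HC}.

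% ============================================================
\section{Proofs}\label{app:proofs}

For a differentiable convex function $F$, write $D_x(h)=F(x+h)-F(x)-\nabla F(x)\cdot h\ge0$. The function $F$ of Theorem~\ref{thm:compress} is smooth and convex. All functions $q(p)e^{p\cdot x}$ with $q$ a polynomial are $\nu$-integrable.

\subsection*{Proof of Theorem~\ref{thm:compress} (Compression)}

\begin{lemma}[Covering]\label{lem:cover}
Let $F\in C^1(\R^d)$ be convex and satisfy \eqref{eq:slope}, and let $s>0$. There are $J\le\bigl(C\sqrt{1+\beta/s}\bigr)^d$ points $x_i\in B_1$ and convex bodies $M_i=-M_i$ such that $D_{x_i}\le s$ on $M_i$ and the sets $x_i+\frac14M_i$ cover $B_1$.
\end{lemma}

\begin{proof}
Replace $F$ by $F+\frac s2|x|^2$, which only increases $D_x$. Then $D_x(h)\ge\frac s2|h|^2$, and \eqref{eq:slope} holds with $\lambda=\beta+s$ in place of $\beta$. Put
\[
 \Delta_x(h)=D_x(h)+D_x(-h),\qquad M(x)=\{h:\Delta_x(h)\le s\}\subset B_1 .
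\]
The function $\Delta_x$ is even and convex and vanishes at $0$. Hence $M(x)$ is a symmetric convex body, and $D_x\le s$ on it.

\emph{Step 1: nearby regions are comparable.} The claim is that
\begin{equation}\label{eq:compare}
 a\in\tfrac12M(x)\quad\Longrightarrow\quad\tfrac14M(x)\subset M(x+a)\subset3M(x).
\end{equation}
Note that $\Delta_{x+a}(h)=D_x(a+h)+D_x(a-h)-2D_x(a)$. If $h\in\frac12M(x)$, then $a\pm h\in M(x)$. Thus $\Delta_{x+a}(h)\le2s$ and $h/2\in M(x+a)$. Next let $h\in M(x+a)$. Since $\pm h/2$ is the midpoint of $-a$ and $a\pm h$,
\[
 \Delta_x(h/2)\le D_x(-a)+\tfrac12\bigl(D_x(a+h)+D_x(a-h)\bigr)=\Delta_x(a)+\tfrac12\Delta_{x+a}(h)\le\tfrac32s .
\]
Therefore $h/3\in M(x)$.

\emph{Step 2: the total volume of approximate slopes.} Consider the closed set
\[
 \Gamma=\bigl\{(x,p)\in B_2\times\R^d:\ F(x')\ge F(x)+p\cdot(x'-x)-s/2\ \text{ for all }x'\in\R^d\bigr\}.
\]
Taking $|x'-x|=1$ shows that $|p|\le4\lambda$ on $\Gamma$. Adding the inequalities for two points of $\Gamma$ gives $(p-p')\cdot(x-x')\ge-s$. Apply the volume-preserving shear $(x,p)\mapsto(x,z)$ with $z=p+\lambda x$. Then $|z|\le6\lambda$, and two points with the same $z$ satisfy $\lambda|x-x'|^2\le s$. By Fubini's theorem,
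\begin{equation}\label{eq:phase}
 |\Gamma|\le\omega_d^2\,(6\lambda)^d(s/\lambda)^{d/2}.
\end{equation}

\emph{Step 3: small regions have many approximate slopes.} Fix $x\in B_2$. Let $\Gamma_x$ be the fibre of $\Gamma$ over $x$, and let $S=\{h:D_x(h)\le s/2\}$. This is a convex body with $0$ in its interior. Take $q\in\frac s2S^\circ$. For $h\in S$ one has $q\cdot h-D_x(h)\le s/2$. For $h=\tau h_0$ with $\tau>1$ and $h_0\in\partial S$, convexity gives $D_x(h)\ge\tau s/2\ge q\cdot h$. Hence $\nabla F(x)+\frac s2S^\circ\subset\Gamma_x$.

Since $S\cap(-S)\subset M(x)$, also $M(x)^\circ\subset\conv(S^\circ\cup-S^\circ)\subset S^\circ-S^\circ$. The Rogers--Shephard inequality gives $|M(x)^\circ|\le(8/s)^d|\Gamma_x|$. The Bourgain--Milman inequality then gives
\begin{equation}\label{eq:fibre}
 |\Gamma_x|\,|M(x)|\ge(cs)^d\omega_d^2 .
\end{equation}

\emph{Step 4: packing.} Consider points $x_i\in B_1$ for which the sets $x_i+\frac1{52}M(x_i)\subset B_2$ are pairwise disjoint. By \eqref{eq:compare} and \eqref{eq:fibre}, the integral of $|\Gamma_x|$ over each such set is at least $(cs/156)^d\omega_d^2$. By \eqref{eq:phase}, there are at most $(C\sqrt{\lambda/s})^d$ points. Take a maximal family and put $M_i=M(x_i)$. For any $x\in B_1$, the set $x+\frac1{52}M(x)$ meets some $x_i+\frac1{52}M_i$ at a point $x'$. By \eqref{eq:compare}, $M(x)\subset4M(x')\subset12M_i$. Hence $x-x_i\in\frac{13}{52}M_i=\frac14M_i$.
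\end{proof}

Every symmetric convex body $M$ contains a set $V$ of at most $5^d$ points with $\frac12M\subset\conv V$. To see this, take a maximal $\frac12$-separated subset of $M$ in the norm whose unit ball is $M$. Its size is at most $5^d$ by volume. It satisfies $M\subset V+\frac12M$, and comparing support functions gives the inclusion.

\begin{lemma}[Local matching]\label{lem:local}
Let $F$ be as in Theorem~\ref{thm:compress}, let $M,V$ be as above, and suppose that $D_{x_0}\le s$ on $M$. Let $\tilde\nu$ be a finite positive combination of point masses that agrees with $\nu$ on the functions $e^{p\cdot(x_0+h)}$, $h\in V\cup\{0\}$. Put $\tilde F(x)=\log\int e^{p\cdot x}d\tilde\nu$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item $|\tilde F-F|\le2s$ on $x_0+\frac12M$.
\item Let $v$ be a measurable scalar or vector function on $\Omega$ with $|v|\le1$. Suppose that $\tilde\nu$ and $\nu$ also agree on $v\,q(p)e^{p\cdot x_0}$ for all polynomials $q$ of degree less than $k$. Then, for $0<\theta\le1$,
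\[
 \Bigl|\int v\,e^{p\cdot x}\,d(\tilde\nu-\nu)\Bigr|\le4\theta^ke^{s}\,e^{F(x)}\qquad\text{for }x\in x_0+\tfrac\theta2M .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar p=\nabla F(x_0)$ and $\tilde D(h)=\tilde F(x_0+h)-F(x_0)-\bar p\cdot h$. This function is convex, vanishes at $0$ and equals $D_{x_0}$ on $V$. So $\tilde D\le s$ on $\frac12M$, and there also $\tilde D(h)\ge-\tilde D(-h)\ge-s$. This proves (a).

For (b), write $x=x_0+\theta a$ with $a\in\frac12M$, and put $X=a\cdot(p-\bar p)$. Then $e^{p\cdot x}=e^{\theta a\cdot\bar p}e^{p\cdot x_0}e^{\theta X}$ and
\[
 \Bigl|e^{\theta X}-\sum_{j<k}\frac{(\theta X)^j}{j!}\Bigr|\le\theta^ke^{|X|}\le\theta^k(e^X+e^{-X}).
\]
The polynomial part cancels between the two measures. The integrals of $e^{p\cdot x_0\pm X}$ against $\nu$ and $\tilde\nu$ are $e^{F(x_0)+D_{x_0}(\pm a)}$ and $e^{F(x_0)+\tilde D(\pm a)}$. Each of these four numbers is at most $e^{F(x_0)+s}$. Finally, $F(x_0)+\theta a\cdot\bar p\le F(x)$ by convexity.
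\end{proof}

To prove the theorem, apply Richter's theorem once, to the conditions of Lemma~\ref{lem:local} with $v=1$ for $J$ regions and to the one additional function. The number of atoms is
\begin{equation}\label{eq:count}
 N\le1+J\Bigl(5^d+\binom{k-1+d}{d}\Bigr),\qquad\text{so}\qquad N^{1/d}\le CJ^{1/d}\Bigl(1+\frac{k-1}d\Bigr).
\end{equation}

\noindent\textbf{Case 1: $\gamma\ge d$.} Use Lemma~\ref{lem:cover} with $s=\gamma/2$, take $k=1$, and apply Lemma~\ref{lem:local}(a). The error is at most $\gamma$, and
\begin{equation}\label{eq:coarse}
 N^{1/d}\le C_1\sqrt{1+\beta/\gamma}.
\end{equation}
This construction is valid for every $\gamma>0$. For $\gamma\ge d$ the bound is at most $C(1+\Phi_d)$.

\smallskip
In the remaining cases put $\ell=\max(d,\Lambda)$, so that $\ell\ge1$ and $e^{-\ell}\le\gamma$. It suffices to cover $B_1$ by sets $x_i+\frac\theta2M_i$ with
\begin{equation}\label{eq:goal}
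 4\theta^ke^s\le\tfrac12e^{-\ell}.
\end{equation}
Indeed, Lemma~\ref{lem:local}(b) then gives $|e^{\tilde F-F}-1|\le\frac12e^{-\ell}$, and hence $|\tilde F-F|\le\gamma$.

\smallskip
\noindent\textbf{Case 2: $\gamma<d$ and $\Lambda\le\max(d,16\beta)$.} Use Lemma~\ref{lem:cover} with $s=\ell$, and take $\theta=\frac12$ and $k=\lceil6\ell\rceil$. Then \eqref{eq:goal} holds because $8(e^2/64)^\ell<1$. By \eqref{eq:count},
\[
 N^{1/d}\le C\sqrt{1+\beta/\ell}\;\ell/d .
\]
This is at most $C\sqrt{1+\beta/d}$ if $\Lambda\le d$, at most $C\sqrt{\beta\Lambda}/d$ if $d<\Lambda\le\beta$, and at most $C\Lambda/d$ if $\max(d,\beta)<\Lambda\le16\beta$. In each case it is at most $C(1+\Phi_d)$.

\smallskip
\noindent\textbf{Case 3: $\Lambda>\max(d,16\beta)$.} Use the single region $x_0=0$, $M=B_\rho$, where $\rho=\sqrt{\Lambda/\beta}\ge4$. By \eqref{eq:slope}, $D_0\le2\beta\rho^2=2\Lambda=:s$ on $M$. Take $\theta=2/\rho$ and $k=\lceil6\Lambda/\log(\rho/2)\rceil$. Then $\frac\theta2M=B_1$ and $4\theta^ke^s\le4e^{-4\Lambda}\le\frac12e^{-\Lambda}$. Since $\log(\rho/2)\ge\frac18\log(e\Lambda/\beta)$, the bound \eqref{eq:count} gives $N^{1/d}\le C(1+\Phi_d)$. \qed

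\subsection*{Proof of Theorem~\ref{thm:width} (Width Law)}

\paragraph{Upper bound.}
Take $\Omega=\R^d$, $\nu(dy)=G_t(y)e^{-g(y)/\eps}dy$ and $p(y)=ry/(2t\eps)$. Then
\begin{equation}\label{eq:rescale}
 F(x)=\frac1\eps\Bigl(\frac{r^2|x|^2}{4t}-u_\eps(rx,t)\Bigr).
\end{equation}
Since $|\nabla u_\eps|\le L$, condition \eqref{eq:slope} holds with $\beta=A/\eps$. Under this rescaling, layers of width $N$ are exactly the functions $\log\sum_{j\le N}a_je^{p_j\cdot x}$ with $a_j>0$, and accuracy $\delta$ on $B_r$ becomes accuracy $\gamma=\delta/\eps$ on $B_1$. Theorem~\ref{thm:compress} gives the upper bound.

\paragraph{Lower bound.}
The first step treats a quadratic target.

\begin{lemma}[Rank obstruction]\label{lem:rank}
Let $Z(x)=\sum_{j\le N}a_je^{p_j\cdot x}$ satisfy $|\log Z(x)-|x|^2/2|\le\gamma'$ on $B_R$, where $\gamma'>0$. Put $\eta=e^{\gamma'}-1$ and $n=d(\lfloor N^{1/d}\rfloor+1)$. Then:
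\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item $N^{1/d}\ge R/(8\sqrt{\gamma'+d})$;
\item $\log(1/\eta)\le\pi^2n^2/(2R^2)$;
\item $\log(1/\eta)\le n\log(Cn/R^2)$ if $n\ge R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For points $x_i\in B_{R/2}$, form the matrices
\[
 H_{ik}=Z(x_i+x_k)\,e^{-|x_i|^2-|x_k|^2},\qquad K_{ik}=e^{-|x_i-x_k|^2/2}.
\]
The matrix $H$ has rank at most $N$, and $e^{-\gamma'}K_{ik}\le H_{ik}\le e^{\gamma'}K_{ik}$.

(a) Take a maximal $h$-separated subset of $B_{R/2}$, with $h=4\sqrt{\gamma'+d}$. It has at least $(R/2h)^d$ points. For $j\ge1$, at most $(2j+3)^d\le5^{jd}$ of them lie at a distance in $[jh,(j+1)h)$ from a given one. Hence
\[
 \sum_{k\ne i}K_{ik}\le\sum_{j\ge1}5^{jd}e^{-8j(\gamma'+d)}<e^{-2\gamma'}.
\]
So $H$ is strictly diagonally dominant and therefore invertible. Thus $N\ge(R/2h)^d$.

For (b) and (c), take the centred cubic grid with $m=n/d$ points per side and spacing $h=R/(m\sqrt d)$. It lies in $B_{R/2}$. Now $K=K_1^{\otimes d}$, where $K_1=(e^{-h^2(i-k)^2/2})_{0\le i,k<m}$. Since $m^d>N$, the matrix $H$ is singular. Since $|H-K|\le\eta K$ entrywise,
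\[
 \lambda_{\min}(K)\le\|H-K\|\le\eta\,\lambda_{\max}(K).
\]
Consequently
\begin{equation}\label{eq:cond}
 \log(1/\eta)\le d\log\bigl(\lambda_{\max}(K_1)/\lambda_{\min}(K_1)\bigr).
\end{equation}

(b) The eigenvalues of the Toeplitz matrix $K_1$ lie between the extreme values on $[-\pi,\pi]$ of its symbol. By Poisson summation, the symbol is
\[
 \vartheta(\omega)=\sum_{j\in\mathbb Z}e^{-h^2j^2/2}e^{\mathrm ij\omega}=\frac{\sqrt{2\pi}}h\sum_{j\in\mathbb Z}e^{-(\omega+2\pi j)^2/(2h^2)} .
\]
The first expression gives $\vartheta(\omega)\le\vartheta(0)$. Pairing $j$ with $-j$ in the second gives $\vartheta(\omega)\ge e^{-\omega^2/(2h^2)}\vartheta(0)$. So the right side of \eqref{eq:cond} is at most $d\pi^2/(2h^2)=\pi^2n^2/(2R^2)$.

(c) Here $mh^2=R^2/n\le1$. For $w\in\R^m$ put $q(z)=\sum_{k<m}w_kz^k$, so that
\[
 w^\top K_1w=(2\pi)^{-1/2}\int_\R|q(e^{\mathrm ih\tau})|^2e^{-\tau^2/2}\,d\tau .
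\]
For $\tau\in[0,m^{-1/2}]$ consider the nodes $z_j=\exp(\mathrm ih(\tau+j/\sqrt m))$, $0\le j<m$. They lie on an arc of length at most $1$, so $|z_j-z_k|\ge|j-k|h/(2\sqrt m)$. Parseval's identity and Lagrange interpolation give
\[
 |w|\le\max_{|z|=1}|q(z)|
 \le\Bigl(\frac{4\sqrt m}h\Bigr)^{m-1}\sum_{j<m}\frac{|q(z_j)|}{j!\,(m-1-j)!}
 \le\Bigl(\frac{8e}{h\sqrt m}\Bigr)^m\max_j|q(z_j)|,
\]
where $m^{m-1}/(m-1)!\le e^m$ was used. Square, bound the maximum by the sum, and average over $\tau$:
\[
 |w|^2\le\Bigl(\frac{64e^2}{mh^2}\Bigr)^m\sqrt m\int_0^{\sqrt m}|q(e^{\mathrm ih\tau})|^2d\tau
 \le\Bigl(\frac{64e^2}{mh^2}\Bigr)^m\sqrt{2\pi m}\;e^{m/2}\,w^\top K_1w .
\]
As $\lambda_{\max}(K_1)\le m$, the ratio in \eqref{eq:cond} is at most $(C/(mh^2))^m$. This proves (c).
\end{proof}

The next step is a Lipschitz datum for which $F$ is almost a quadratic of large curvature. Write $\beta=\beta_0+\beta_1$, with $\beta_0=r^2/(2t\eps)$ and $\beta_1=Lr/\eps$. Put $\ell=\max(d,\Lambda)$ and
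\begin{equation}\label{eq:alpha}
 \alpha=\max\Bigl\{\beta_0,\ \min\Bigl(\frac{\beta_1}2,\frac{\beta_1^2}{64\ell}\Bigr)\Bigr\}\ \ge\ \frac1{256}\min\Bigl(\beta,\frac{\beta^2}\ell\Bigr).
\end{equation}
The datum
\[
 g(y)=-\Bigl(1-\frac{\beta_0}\alpha\Bigr)\frac{\min(|y|,2tL)^2}{4t}
\]
is $L$-Lipschitz. For a suitable constant $F_*$, the function \eqref{eq:rescale} satisfies
\begin{equation}\label{eq:hard}
 \bigl|F(x)-F_*-\alpha|x|^2/2\bigr|\le\gamma/4\qquad(x\in B_1).
\end{equation}
If $\alpha=\beta_0$, then $g=0$ and this is immediate. Otherwise $\alpha\le\beta_1/2$ and $\alpha\le\beta_1^2/(64\ell)$. In the variable $p$, and up to a constant factor, the density of $\nu$ equals $e^{-|p|^2/(2\alpha)}$ for $|p|\le\beta_1$ and is smaller elsewhere. Completing the square, one can choose $F_*$ so that for $x\in B_1$
\[
 0\le1-e^{F(x)-F_*-\alpha|x|^2/2}\le\mathbb P\bigl(|\alpha x+\sqrt\alpha\,\xi|>\beta_1\bigr)\le\mathbb P\bigl(|\xi|^2>16\ell\bigr)\le2^{d/2}e^{-4\ell}\le\tfrac18e^{-\ell}.
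\]
Here Markov's inequality was used with $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$. Since $e^{-\ell}\le\gamma$, \eqref{eq:hard} follows.

Suppose that a layer of width $N$ has error at most $\delta$ for this datum. After a dilation and multiplication by a constant, Lemma~\ref{lem:rank} applies with $R^2=\alpha$ and $\gamma'=5\gamma/4$. Since $N\ge1$, it suffices to show $N^{1/d}\ge c\,\Phi_d$.

Suppose first that $\Lambda\le d$. If $\beta\le d$, then $\Phi_d\le1$ and there is nothing to prove. If $\beta>d$, then $R^2\ge\beta/256$ by \eqref{eq:alpha}, and part (a) gives the claim.

Suppose now that $\Lambda>d$. Then $\gamma<1/e$, so $\eta\le2\gamma$ and $\log(1/\eta)\ge\Lambda/4$. Also $N^{1/d}\ge n/(2d)$, so it suffices to show $n\ge c\,d\,\Phi_d$. If $\Lambda\le\beta$, then $R^2\ge\beta/256$, and (b) gives $n\ge c\sqrt{\beta\Lambda}$. If $\Lambda>\beta$, then $R^2\ge\beta^2/(256\Lambda)$. When $n\ge\Lambda$ the claim is clear. When $n<R^2$, part (b) gives $n\ge c\Lambda$. When $R^2\le n<\Lambda$, part (c) gives
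\[
 \Lambda/4\le n\log(C\Lambda^2/\beta^2)\le Cn\log(e\Lambda/\beta).
\]
This proves the claim in every case. \qed

\subsection*{Proof of Corollary~\ref{cor:rate} (Uniform Rate)}

Let $F$ be any function as in Theorem~\ref{thm:compress}. If $N^{2/d}\ge2C_1^2$, apply \eqref{eq:coarse} with $\gamma=2C_1^2\beta N^{-2/d}$. Otherwise use the constant $F(0)$, which is a single neuron and has error at most $\beta$. In either case
\begin{equation}\label{eq:rate}
 \inf_{a_j>0,\;p_j\in\R^d}\ \sup_{x\in B_1}\Bigl|\log\sum_{j\le N}a_je^{p_j\cdot x}-F(x)\Bigr|\le C\beta N^{-2/d}.
\end{equation}
With \eqref{eq:rescale}, this is the upper bound. For the converse, let $\delta=c_1AN^{-2/d}\ge d\eps$ and suppose that $E(N,\eps)<\delta$. Theorem~\ref{thm:width} gives $N^{1/d}\ge c\sqrt{A/(2\delta)}=cN^{1/d}/\sqrt{2c_1}$, which is false for small $c_1$. \qed

\subsection*{Proof of Theorem~\ref{thm:tropical} (Joint Limit)}

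Put $\kappa=(d-1)/2$. In this proof, constants may depend on $d,L,t,r$.

\begin{lemma}[Tangent planes with small overlap]\label{lem:tangent}
Let $F\in C^1(\R^d)$ be convex, with $|\nabla F|\le\beta$ on $B_1$ and $\beta\ge1$. There are finitely many tangent planes $\phi_j$ of $F$, at points $x_j\in B_1$, such that
\[
 e^{-1}\le\sum_je^{\phi_j(x)-F(x)}\le C_d\,\beta^\kappa\qquad(x\in B_1).
\]
\end{lemma}

\begin{proof}
Write $p_j=\nabla F(x_j)$.

\emph{The case $d=1$.} Start with $x_1=-1$. Given $x_j<1$, let $x_{j+1}$ be the first $x\in(x_j,1]$ at which $\min\{D_{x_j}(x-x_j),D_x(x_j-x)\}=1$. If there is none, put $x_{j+1}=1$. Every step but the last has length at least $1/\beta$, so the process ends. On $[x_j,x_{j+1}]$, one of $\phi_j,\phi_{j+1}$ stays within $1$ of $F$, which gives the lower bound. For every step but the last, $\phi_{j+1}-\phi_j$ is at least $1$ on $[x_{j+1},\infty)$ and at most $-1$ on $(-\infty,x_j]$. Apart from the last term, the sum is therefore bounded by two geometric series of ratio $1/e$, one on each side of $x$. It is less than $5$.

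\emph{The case $d\ge2$.} Choose $x_1\in B_1$ arbitrarily. As long as possible, choose $x_j\in B_1$ with $F(x_j)\ge1+\max_{k<j}\phi_k(x_j)$. Then $(p_j-p_k)\cdot(x_j-x_k)\ge1$ for $j\neq k$, so the points are $1/(2\beta)$-separated. The process ends, and the lower bound follows.

Fix $x\in B_1$. At most one $x_j$ lies within $1/(8\beta)$ of $x$, and it contributes at most $1$. Divide the other indices into classes according to
\[
 \frac i8\le F(x)-\phi_j(x)<\frac{i+1}8,\qquad\rho<|x_j-x|\le2\rho,
\]
where $i\ge0$ is an integer and $\rho\in\{1,\frac12,\frac14,\dots\}$ satisfies $\beta\rho>1/16$. It suffices to show that each class has at most $C_d(\beta\rho)^\kappa$ members. Indeed, $\kappa>0$, so $\sum_{i,\rho}e^{-i/8}(\beta\rho)^\kappa\le C\beta^\kappa$.

Fix a class and put $e_j=(x_j-x)/|x_j-x|$. For $j,k$ in the class,
\[
 (p_j-p_k)\cdot(x_j-x)=\bigl[F(x_j)-\phi_k(x_j)\bigr]-\bigl[\phi_j(x)-\phi_k(x)\bigr].
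\]
This is always at least $-1/8$, and it is at least $7/8$ if $k<j$. Hence, for $j\ne k$,
\begin{equation}\label{eq:normals}
 (p_k-p_j)\cdot e_j\le\frac1{8\rho},\qquad(p_j-p_k)\cdot(e_j-e_k)\ge\frac7{16\rho}-\frac1{8\rho}\ge\frac1{4\rho}.
\end{equation}
Put $\sigma=\sqrt{\beta/\rho}$, so that $1/(4\rho)<\sigma<4\beta$. Define
\[
 P=\conv\{p_k+\beta e_k\}\subset B_{2\beta},\qquad z_j=p_j+(\beta+\sigma)e_j ,
\]
with indices in the class. The second inequality in \eqref{eq:normals}, together with $|a+a'|^2\ge4a\cdot a'$, gives $|z_j-z_k|\ge\sigma$. The first gives $\max_{z\in P}z\cdot e_j\le z_j\cdot e_j-\sigma/2$. So the open balls of radius $\sigma/2$ about the $z_j$ are disjoint, and they lie in $(P+B_{3\sigma/2})\setminus P$. The parallel bodies $P+B_\tau$ with $0<\tau\le3\sigma/2$ are convex subsets of $B_{8\beta}$, so their surface areas are at most $C_d\beta^{d-1}$. The shell thus has volume at most $C_d\sigma\beta^{d-1}$. The class has at most $C_d(\beta/\sigma)^{d-1}=C_d(\beta\rho)^\kappa$ members.
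\end{proof}

\paragraph{Upper bound.}
Define $F$ by \eqref{eq:rescale} with $u_0$ in place of $u_\eps$. It is a supremum of affine functions, hence convex. Convolution with a sufficiently narrow even mollifier changes it by at most $1$ and gives a smooth convex function with $|\nabla F|\le\beta=A/\eps$ on $B_1$. By Lemma~\ref{lem:tangent}, the function $\log\sum_je^{\phi_j}-\frac\kappa2\log\beta$ is within $\frac\kappa2\log\beta+C$ of $F$ on $B_1$. Its slopes have norm at most $\beta$, so \eqref{eq:rate} reduces it to width $N$ at the cost $C\beta N^{-2/d}$. Multiplying by $\eps$ gives the upper bound.

\paragraph{Lower bound.}
Take $g(y)=-\min(|y|,2tL)^2/(4t)$. For $|x|\le2tL$,
\[
 \frac{|x|^2}{4t}-u_0(x,t)=\sup_y\Bigl\{\frac{x\cdot y}{2t}-\frac{(|y|^2-4t^2L^2)_+}{4t}\Bigr\}=L|x| .
\]
Put $\alpha=L\min(r,2tL)/\eps$, which is large when $\eps\le\eps_0$. After rescaling, a layer of any width with error $\eps\gamma$ gives $Z(x)=\sum_ja_je^{p_j\cdot x}$ with $a_j>0$ and
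\begin{equation}\label{eq:cone}
 \bigl|\log Z(x)-\alpha|x|\bigr|\le\gamma\qquad(x\in B_1).
\end{equation}

Fix a unit vector $\mathbf e$, and put $w_j=e^{p_j\cdot\mathbf e/\alpha}$ and $\zeta_k=Z(k\mathbf e/\alpha)$. Then
\[
 0\le\sum_ja_j(w_j+w_j^{-1}-2e)^2=\zeta_2+\zeta_{-2}+(2+4e^2)\zeta_0-4e(\zeta_1+\zeta_{-1})\le(6e^2+2)e^{\gamma}-8e^2e^{-\gamma}.
\]
Since $8e^2>6e^2+2$, this forces $\gamma\ge c$. Thus $E_0\ge c\eps$ in every dimension.

Now let $d\ge2$, and let $\chi(\tau)$ be the mean of $e^{\tau\theta_1}$ over $\theta$ in the unit sphere. The density of $\theta_1$ is proportional to $(1-\theta_1^2)^{\kappa-1}$, so $\chi(\tau)\asymp e^\tau\tau^{-\kappa}$ for $\tau\ge1$. Put $\rho=1/\log\alpha$. Averaging the bounds on $Z$ from \eqref{eq:cone} over the spheres of radii $0$, $1$ and $\rho$ gives
\[
 \sum_ja_j\le e^\gamma,\qquad\sum_ja_j\chi(|p_j|)\le e^{\alpha+\gamma},\qquad\sum_ja_j\chi(\rho|p_j|)\ge e^{\rho\alpha-\gamma}.
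\]
For $\tau\le\alpha/2$ one has $\chi(\rho\tau)\le e^{\rho\alpha/2}$. For $\tau>\alpha/2$, since $\alpha^\rho=e$,
\[
 \chi(\rho\tau)\le C\rho^{-\kappa}\tau^{-\kappa(1-\rho)}\chi(\tau)^\rho\le C(\rho\alpha)^{-\kappa}\chi(\tau)^\rho .
\]
H\"older's inequality and the first two averages give $\sum_ja_j\chi(|p_j|)^\rho\le e^{\rho\alpha+\gamma}$. Therefore
\[
 e^{-2\gamma}\le e^{-\rho\alpha/2}+C(\rho\alpha)^{-\kappa}\le C(\rho\alpha)^{-\kappa}.
\]
That is, $\gamma\ge\frac\kappa2(\log\alpha-\log\log\alpha)-C$, which is the stated lower bound.

Finally take $g=0$, so that $u_0=0$. Lemma~\ref{lem:rank}(a) with $R^2=r^2/(2t\eps)$ gives $E_0+d\eps\ge cN^{-2/d}$. Together with $E_0\ge c\eps$, this yields $E_0\ge cN^{-2/d}$. The three lower bounds give the stated order of $E_0$. \qed

\subsection*{Proof of Theorem~\ref{thm:time} (All Times)}

Constants may depend on $d,L,r,t_0,T$. Adding a constant to $g$ only rescales the measures, so assume $g(0)=0$. Put $\mu=e^{-g/\eps}dy$, $w=e^{-u_\eps/\eps}$ and $\gamma=\delta/\eps$. The inequality $L\sqrt{2t/\eps}\,|\xi|\le|\xi|^2/4+2tL^2/\eps$ and Jensen's inequality give
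\[
 |u_\eps(x,t)|\le L|x|+C_0\qquad(0<t\le T,\ \eps\le1),
\]
with $C_0=2TL^2+d$.

Let $\rho\ge\max(2r,\sqrt{8dT},64TL)$. The function $s\mapsto G_s(z)$ increases as long as $2d\eps s\le|z|^2$. Hence
\begin{equation}\label{eq:tailkernel}
 G_s(x-z)\le G_s(z/2)\le G_T(z/2)\qquad(|x|\le r,\ |z|>\rho,\ 0<s\le T).
\end{equation}
Define $\psi(y)=\int_{|z|>\rho}G_T(z/2)\,G_{t_0}(z-y)\,dz$. For $|z|>\rho$ one has $L|z|-\frac{|z|^2}{16T}\le-\frac{\rho^2}{32T}-\frac{|z|^2}{64T}$, and so
\[
 \tau:=\int\psi\,d\mu=\int_{|z|>\rho}G_T(z/2)\,w(z,t_0)\,dz\le4^d\exp\Bigl(\frac{C_0-\rho^2/(32T)}\eps\Bigr).
\]
Put $\eta=\frac14e^{-1/\eps}\le\frac14\min(1,\gamma)$. On $B_r\times[t_0,T]$ one has $w\ge e^{-(Lr+C_0)/\eps}$. Thus $\rho$ can be fixed, independently of $\eps$, so that $\tau\le\eta w$ on this cylinder. Require also that $A'=L\rho+\rho^2/(2t_0)\ge2$.

Apply Theorem~\ref{thm:compress} as in \eqref{eq:rescale}, with time $t_0$, radius $\rho$, accuracy $\gamma/2$ and the additional function $\psi/G_{t_0}$. Put $\mu_N=\tilde\nu/G_{t_0}$ and $w_N=e^{-U[\mu_N]/\eps}$. Then
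\[
 e^{-\gamma/2}\le\frac{w_N(z,t_0)}{w(z,t_0)}\le e^{\gamma/2}\quad(z\in B_\rho),\qquad\int\psi\,d\mu_N=\tau .
\]
For $x\in B_r$ and $t_0<t\le T$, write $w(x,t)$ and $w_N(x,t)$ as convolutions of their values at time $t_0$ with $G_{t-t_0}$. The contributions of $B_\rho$ agree within a factor $e^{\pm\gamma/2}$. By \eqref{eq:tailkernel}, the contribution of its complement lies in $[0,\tau]$ for both functions. Hence
\[
 e^{-\gamma/2}(1-\eta)\le w_N(x,t)/w(x,t)\le e^{\gamma/2}+\eta,
\]
and $|\log(w_N/w)|\le\gamma/2+2\eta\le\gamma$. This is the required accuracy.

To count the atoms, note that $\log(2/\gamma)\le2/\eps\le A'/\eps$. So only the first two lines of \eqref{eq:Phi} occur in $\Phi_d(A'/\eps,\gamma/2)$. Put $Q=\eps^{-1}\log(1+\eps/\delta)$, which satisfies $\frac12\le(\delta+\eps)^{-1}\le Q\le\delta^{-1}$. In the first line, $\Phi_d^2\le2A'/(\delta+\eps)\le2A'Q$. In the second, $\Phi_d^2\le2A'Q$ because $\log(2/\gamma)\le2\log(1+1/\gamma)$. Thus $N\le CQ^{d/2}$. \qed

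\subsection*{Proof of Corollary~\ref{cor:attn} (Attention)}

Let $\nu$ be counting measure on $\{1,\dots,n\}$ and put $p(i)=k_i$, so that \eqref{eq:slope} holds. Since $\gamma<1$, Case 2 or Case 3 of the proof of Theorem~\ref{thm:compress} applies. Impose the conditions of Lemma~\ref{lem:local}(b) both for the constant $1$ and for $v(i)=v_i$. This multiplies their number by at most $d_v+1$.

Let $Y,Z$ be the numerator and denominator of the original attention output at a query in $B_1$, and let $\tilde Y,\tilde Z$ be the reweighted ones. By \eqref{eq:goal}, both $|\tilde Y-Y|$ and $|\tilde Z-Z|$ are at most $\gamma Z/2$. Since $|\tilde Y|\le\tilde Z$,
\[
 \Bigl|\frac{\tilde Y}{\tilde Z}-\frac YZ\Bigr|\le\frac{|\tilde Y|}{\tilde Z}\,\frac{|Z-\tilde Z|}Z+\frac{|\tilde Y-Y|}Z\le\gamma,
\]
as required. \qed

% ============================================================
\section{Discussion and Limitations}

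\paragraph{Existence and training.}
The results concern the best layer for a known datum. They do not bound the number of samples of $g$ needed to find that layer, and they do not show that gradient descent finds it.

\paragraph{Dimension and constants.}
The two bounds in Theorem~\ref{thm:width} differ by a factor $C^d$ in the width. When $\Phi_d$ stays bounded and $d\to\infty$, they do not decide between polynomial and exponential width. In Theorem~\ref{thm:tropical}, a gap of order $\eps\log\log(1/\eps)$ remains below the leading viscosity term for $d\ge2$.

\paragraph{Architectural scope.}
The lower bounds concern the layer \eqref{eq:layer}, whose temperature and time parameter are prescribed as in \cite{MLM}. They do not apply to general deep networks. In Theorem~\ref{thm:time}, successive layers are related by the Hamilton--Jacobi semigroup and not by feedforward composition.

\end{document}
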